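# A SHORT PROOF OF THE VISCOSITY CHARACTERIZATION FOR AN INVESTMENT-CONSUMPTION MODEL WITH TRANSACTION COSTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An investor trades a bank account and $n$ independent log-normal stocks under proportional costs, and maximizes the discounted utility $c^\gamma/\gamma$ of consumption, $0<\gamma<1$. All bid-ask spreads are positive, and the discount rate satisfies Merton's finiteness condition. Akian, Menaldi and Sulem showed that the value function is concave, nondecreasing and $\gamma$-Hölder continuous. They also showed that it is the only continuous viscosity solution of the associated variational inequality with zero boundary values and growth of order at most $\gamma$. We give a short self-contained proof, which uses neither the dynamic programming principle nor the Crandall–Ishii lemma. The upper bound, existence and uniqueness all follow from one approximation of viscosity supersolutions by smooth ones.

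**Key words.** transaction costs, singular control, variational inequality, viscosity solution, mollification.

**AMS subject classifications.** 91G10, 93E20, 49L25, 35D40

## 1. Introduction.

This paper deals with the Bellman equation of a portfolio problem with frictions. An agent divides her wealth between a bank account and $n$ stocks, consumes out of the bank account, and pays a fixed fraction of every trade as a fee. She may borrow and sell short, provided that closing all her positions would leave her without debt. Her criterion is the expected discounted power utility of consumption over an infinite horizon.

The model goes back to Magill and Constantinides [19]. The case of one stock was solved by Davis and Norman [8] and by Shreve and Soner [20]. For $n$ stocks, Akian, Menaldi and Sulem [1, Theorem 3.1] characterized the value function as the unique viscosity solution of a variational inequality. They obtain Hölder continuity from stochastic estimates, and existence from the dynamic programming principle at stopping times. For a rigorous proof of that principle, and for the passage to the equation, they refer to the literature, in particular to Fleming and Soner [10]. Their uniqueness proof rests on the Crandall–Ishii lemma [7].

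Kabanov and Klüppelberg [16] extended the characterization to general cone constraints, and De Vallière, Kabanov and Lépinette [9] to Lévy prices. The stochastic Perron method of Bayraktar and Sîrbu [4] was adapted to a ruin problem with transaction costs by Bayraktar and Zhang [5]. It avoids dynamic programming, but it pastes controls at stopping times and needs a separate comparison theorem. For two correlated stocks, Jeon, Kim and Oh [15] have recently constructed the optimal policy and studied the free boundaries.

Our purpose is to prove the theorem of [1], with the same assumptions and the same uniqueness class, using only Itô calculus and convolution. We show that a viscosity supersolution, after an arbitrarily small perturbation, is a locally uniform limit of smooth strict supersolutions. This fact is used three times.

- By Itô's formula, every nonnegative supersolution lies above the value function. With concavity, this gives Hölder continuity.
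- The value function is then the least nonnegative supersolution, so it is also a subsolution.
- Smooth strict supersolutions are test functions, so comparison follows from the definition of a subsolution.

All that remains of dynamic programming is one inequality, for a constant consumption rate and a deterministic time. We never condition an arbitrary policy on the past.

Several ingredients are borrowed. The power functions of Lemma 3.3 are those of [1]. Lemma 3.4 is a case of the equivalence between viscosity and distribution solutions, due to Lions [18] and Ishii [14]; we prove it directly by Yosida approximation. Smooth supersolutions of convex Bellman equations were constructed by Fleming and Vermes [11], Krylov [17], and Barles and Jakobsen [3], and Święch [21] applied Itô's formula to regularized viscosity solutions. The commutator argument is that of Friedrichs [12], and the local modification in Proposition 3.9 is Ishii's [13]. Belak, Christensen and Seifried [6] use a similar minimality property in impulse control.

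What we add is a two-step mollification that controls the gradient constraints and the degenerate diffusion together, and the deduction of the whole theorem from it. The construction is local and uses the form of this model. It does not give the global approximation for general singular control problems discussed by Bank and de Feo [2, Remark 3.2].

The model is described in §2. The theorem is stated and proved in §3.

## 2. Statement of the problem.

Let $W=(W_1,\dots,W_n)$ be a standard Wiener process with respect to a filtration satisfying the usual conditions (see Remark 3.11). A *policy* $\mathcal P=(c,(\mathcal L_i,\mathcal M_i)_{1\le i\le n})$ consists of a consumption rate and of cumulative purchases and sales. The rate $c\ge0$ is progressively measurable and locally integrable. The processes $\mathcal L_i,\mathcal M_i$ are adapted, right-continuous, nondecreasing and null at $0^-$. The holdings $s=(s_0,\dots,s_n)$ start from $s(0^-)=x$ and obey

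$$
\begin{aligned}
ds_0&=(rs_0-c)\,dt+\sum_{i=1}^n\big((1-\mu_i)\,d\mathcal M_i-(1+\lambda_i)\,d\mathcal L_i\big),\\
ds_i&=\alpha_is_i\,dt+\sigma_is_i\,dW_i+d\mathcal L_i-d\mathcal M_i,\qquad 1\le i\le n,
\end{aligned}
\tag{1}
$$

where $\sigma_i>0$. With $Q=\{1\}\times\prod_{i=1}^n[1-\mu_i,1+\lambda_i]$, the net wealth and the solvency region are

$$
\mathcal W(x)=\min_{q\in Q}q\cdot x,\qquad \mathcal S=\{x\in\mathbb R^{n+1}:\mathcal W(x)\ge0\}.
\tag{2}
$$

The set $\mathcal S$ is a closed convex cone with interior $\mathring{\mathcal S}=\{\mathcal W>0\}$. For $x\in\mathcal S$, let $\mathcal U(x)$ be the set of *admissible* policies, those which almost surely keep $s$ in $\mathcal S$ at all times. Given $\delta>0$, $0<\gamma<1$ and $u(c)=c^\gamma/\gamma$, the value function is

$$
V(x)=\sup_{\mathcal P\in\mathcal U(x)}E\int_0^\infty e^{-\delta t}u(c(t))\,dt.
\tag{3}
$$

A second definition in [1] takes the supremum over all policies:

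$$
\widetilde V(x)=\sup_{\mathcal P}E\int_0^\tau e^{-\delta t}u(c(t))\,dt,\qquad \tau=\inf\{t\ge0:s(t)\notin\mathring{\mathcal S}\}.
\tag{4}
$$

The following assumptions are in force throughout:

$$
\beta(\gamma)>0,\quad\text{where}\quad \beta(p)=\delta-p\Big(r+\frac1{2(1-p)}\sum_{i=1}^n\Big(\frac{\alpha_i-r}{\sigma_i}\Big)^2\Big),
\tag{A.1}
$$

$$
0\le\mu_i<1,\qquad\lambda_i\ge0,\qquad\lambda_i+\mu_i>0,\qquad1\le i\le n.
\tag{A.2}
$$

*Remark 2.1.* Let $l_i=e_i-(1+\lambda_i)e_0$ and $m_i=(1-\mu_i)e_0-e_i$ be the directions of trade. Let $G(t)$ be the diagonal matrix with entries $e^{rt}$ and $e^{(\alpha_i-\sigma_i^2/2)t+\sigma_iW_i(t)}$. The solution of (1) is

$$
s(t)=G(t)\Big(x+\int_{[0,t]}G^{-1}dZ\Big),\qquad dZ=-c\,e_0\,dt+\sum_i(l_i\,d\mathcal L_i+m_i\,d\mathcal M_i).
\tag{5}
$$

Thus $s$ is linear in $(x,\mathcal P)$. Since $\mathcal W$ is nondecreasing in each coordinate, $\mathcal U(x)\subset\mathcal U(y)$ whenever $x\le y$ coordinatewise.

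To *liquidate* a position $x\in\mathcal S$ means to trade to $\mathcal W(x)e_0$ and to stop consuming and trading. This keeps the position in $\mathcal S$, so $\mathcal U(x)$ is not empty.

*Remark 2.2.* Call a policy *Brownian* if it has the form $\Phi(W)$, where $\Phi$ is a policy on the path space $C([0,\infty);\mathbb R^n)$ with its natural filtration. By (5), its admissibility and expected utility do not change when $W$ is replaced by another Wiener process. We write $V_0$ for the supremum in (3) over Brownian policies, so that $0\le V_0\le V$. We shall see that $V_0=V$.

## 3. The Variational Inequality.

Write $\partial_i=\partial/\partial x_i$ and

$$
A=\frac12\sum_{i=1}^n\sigma_i^2x_i^2\partial_i^2+\sum_{i=1}^n\alpha_ix_i\partial_i+rx_0\partial_0-\delta,\qquad L_i=l_i\cdot\nabla,\qquad M_i=m_i\cdot\nabla.
$$

Let $u^*(y)=\sup_{c\ge0}(u(c)-cy)$. It equals $(\frac1\gamma-1)y^{\gamma/(\gamma-1)}$ for $y>0$, and $+\infty$ for $y\le0$.

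**THEOREM 3.1** (Akian, Menaldi and Sulem). *Assume* (A.1) *and* (A.2). *Then $V=\widetilde V$, and:*

(i) *$V$ is concave, nondecreasing in each coordinate, and uniformly $\gamma$-Hölder continuous on $\mathcal S$.*

(ii) *$V$ is a viscosity solution of*

$$
F[v]:=\max\Big\{Av+u^*(\partial_0v),\ \max_iL_iv,\ \max_iM_iv\Big\}=0\quad\text{in }\mathring{\mathcal S},
\tag{6}
$$

$$
v=0\quad\text{on }\partial\mathcal S,
\tag{7}
$$

*and it is the only one among the continuous functions on $\mathcal S$ which satisfy, for some constant $C$,*

$$
|v(x)|\le C(1+|x|^\gamma).
\tag{8}
$$

The class (8) is the uniqueness class of [1, Proposition 3.11]. The approximation result is proved in §3.1. We derive the bounds and the regularity in §3.2, and complete the proof in §3.3.

### 3.1. Viscosity supersolutions and their regularization.

We say that $\varphi$ *touches $w$ from below* at $\bar x$ if $\varphi$ is $C^2$ near $\bar x$, $\varphi\le w$ near $\bar x$, and $\varphi(\bar x)=w(\bar x)$. Touching from above is defined symmetrically.

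**DEFINITION 3.2.** *A function $w\in C(\mathcal S)$ is a supersolution if $F[\varphi](\bar x)\le0$ whenever $\varphi$ touches $w$ from below at $\bar x\in\mathring{\mathcal S}$. It is a subsolution if $F[\varphi](\bar x)\ge0$ whenever $\varphi$ touches $w$ from above at $\bar x\in\mathring{\mathcal S}$. It is a viscosity solution of* (6)–(7) *if it is both and vanishes on $\partial\mathcal S$.*

This is the usual equivalent form of the definition by semijets [7]. By ellipticity, a function $w\in C(\mathcal S)\cap C^2(\mathring{\mathcal S})$ with $F[w]\le0$ is a supersolution.

The operator $F$ is a supremum of affine operators:

$$
F[\varphi]=\sup_{(B,f)\in\mathcal B}(B\varphi+f),
\tag{9}
$$

where $\mathcal B$ consists of the pairs $(L_i,0)$, $(M_i,0)$ and $(A-c\,\partial_0,u(c))$ with $c\ge0$.

Let $\bar q$ be the center of $Q$, and put

$$
\ell(x)=\bar q\cdot x=\mathcal W(x)+\frac12\sum_{i=1}^n(\lambda_i+\mu_i)|x_i|.
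$$

By (A.2), $\ell>0$ on $\mathcal S\setminus\{0\}$, so $\ell(x)\ge|x|/C$ on $\mathcal S$ by homogeneity. Trades decrease $\ell$, because $L_i\ell=M_i\ell=-(\lambda_i+\mu_i)/2$. Using (A.1), fix $p\in(\gamma,1)$ with $\beta(p)>0$, and set

$$
\psi=\ell^{\,p}.
$$

**LEMMA 3.3.** (a) *There is $a>0$ such that $a(q\cdot x)^\gamma$ is a supersolution for every $q\in Q$.*

(b) *For each compact $K\subset\mathring{\mathcal S}$ there is $m>0$ such that $B\psi\le-m$ on $K$ for all $(B,f)\in\mathcal B$.*

*Proof.* Let $q\in Q$, $x\in\mathring{\mathcal S}$ and $\pi_i=q_ix_i/(q\cdot x)$. Maximizing a quadratic in each $\pi_i$, we find

$$
\frac{A(q\cdot x)^p}{(q\cdot x)^p}=pr+p\sum_{i=1}^n\Big((\alpha_i-r)\pi_i-\frac{1-p}2\sigma_i^2\pi_i^2\Big)-\delta\le-\beta(p),
\tag{10}
$$

and likewise with $\gamma$ in place of $p$.

For $\varphi=a(q\cdot x)^\gamma$ we have $L_i\varphi\le0$, $M_i\varphi\le0$ and $u^*(\partial_0\varphi)=(1-\gamma)(a\gamma)^{1/(\gamma-1)}\varphi$. So (a) holds when $(1-\gamma)(a\gamma)^{1/(\gamma-1)}=\beta(\gamma)$.

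Part (b) holds because $A\psi$, $L_i\psi$, $M_i\psi$ and $-\partial_0\psi$ are continuous and negative in $\mathring{\mathcal S}$. □

**LEMMA 3.4.** *If $w$ is a supersolution and $(B,f)\in\mathcal B$, then $Bw+f\le0$ in $\mathring{\mathcal S}$ in the sense of distributions.*

*Proof.* Write $B=\Gamma-b$, where $b\in\{0,\delta\}$ and $\Gamma$ has no term of order zero. Then $\Gamma$ generates a Markov process $X^x(t)$. This process is $x+tl_i$, or $x+tm_i$, or the solution of (1) with constant consumption $c$ and no trades. It is affine in $x$, with linear part $I$ or $G(t)$, and $E|G(t)|^2\le Ce^{Ct}$. Hence, for $g\in C_c^\infty(\mathbb R^{n+1})$ and large $k$, differentiation under the integral shows that

$$
R_kg(x)=k\int_0^\infty e^{-kt}Eg(X^x(t))\,dt
$$

is $C^2$ with bounded derivatives. The Markov property gives

$$
e^{-kt}E\,R_kg(X^x(t))=k\int_t^\infty e^{-kt'}Eg(X^x(t'))\,dt'.
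$$

Differentiating at $t=0$, we obtain the resolvent equation

$$
\Gamma R_kg=k(R_kg-g).
\tag{11}
$$

Let $\zeta\in C_c^\infty(\mathring{\mathcal S})$ be nonnegative, and let $K\subset\mathring{\mathcal S}$ be a compact neighborhood of its support. Extend $w|_K$ to a continuous function with compact support. Choose $g_k\in C_c^\infty$ uniformly within $k^{-2}$ of this extension, and put $v_k=R_kg_k$. Since $\sup_{x\in K}|X^x(t)-x|\to0$ almost surely as $t\to0$, we have $v_k\to w$ uniformly on $K$. By (11),

$$
|\Gamma v_k-k(v_k-w)|\le1/k\quad\text{on }K.
\tag{12}
$$

For $y\in\operatorname{supp}\zeta$, put $\chi_y=|\cdot-y|^4$ and let $x$ maximize $v_k-w-\chi_y$ over $K$. Then

$$
(v_k-w)(y)\le(v_k-w)(x)-|x-y|^4.
\tag{13}
$$

Hence $x-y\to0$ as $k\to\infty$, uniformly in $y$. For large $k$ the point $x$ is interior to $K$, and $v_k-\chi_y$ plus a constant touches $w$ from below at $x$. Using (12) and (13), and then the supersolution property, we get

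$$
\Gamma v_k(y)\le\Gamma v_k(x)+\frac2k\le bw(x)-f+\Gamma\chi_y(x)+\frac2k=bw(y)-f+o(1),
$$

uniformly in $y$. Multiply by $\zeta(y)$, integrate by parts, and let $k\to\infty$. □

**PROPOSITION 3.5.** *Let $w$ be a supersolution, let $K\subset\mathring{\mathcal S}$ be compact, and let $\varepsilon,\eta>0$. There is a function $\varphi$, smooth near $K$, such that*

$$
|\varphi-w-\varepsilon\psi|<\eta\quad\text{and}\quad F[\varphi]<0\qquad\text{on }K.
$$

*Proof.* It suffices to find a smooth $\phi$ for which $|\phi-w|$ and the positive part of $F[\phi]$ are arbitrarily small on $K$. By (9) and Lemma 3.3(b), we may then take $\varphi=\phi+\varepsilon\psi$.

Put $D_i=x_i\partial_i$. The operator $A$ is a linear combination, with constant coefficients, of the identity, of $D_0$, and of $D_i,D_i^2$ for $i\ge1$. Fix an open set $U\supset K$ with compact closure in $\mathring{\mathcal S}$, and a smooth probability density $\rho$ supported in the unit ball of $\mathbb R^{n+1}$.

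*Step 1: shift the cash and dilate the stocks.* For small $h>0$, $|z|\le1$ and $x\in U$, define

$$
w^z(x)=w(x_0+hz_0,\,e^{hz_1}x_1,\dots,e^{hz_n}x_n),\qquad w_h=\int w^z\rho(z)\,dz.
$$

As $h\to0$, $w^z\to w$ uniformly in $x$ and $z$. By Lemma 3.4 and the chain rule, the following inequalities hold between distributions on $U$:

$$
e^{hz_i}(1-\mu_i)\,\partial_0w^z\le\partial_iw^z\le e^{hz_i}(1+\lambda_i)\,\partial_0w^z,
$$

$$
Aw^z+(rhz_0-c)\,\partial_0w^z+u(c)\le0.
$$

The first line and (A.2) give $\partial_0w^z\ge0$. Therefore $Bw^z+f\le Ch\,\partial_0w^z$, with $C$ independent of $h$, $z$ and $(B,f)$. Averaging in $z$ yields

$$
Bw_h+f\le Ch\,\partial_0w_h\qquad\text{for all }(B,f)\in\mathcal B.
\tag{14}
$$

Next, $\partial w^z/\partial z_0=h\,\partial_0w^z$, and $\partial w^z/\partial z_i=hD_iw^z$ for $i\ge1$. Integrating by parts in $z$, and using $\int\partial_0\rho=0$, we get

$$
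h\,\partial_0w_h=-\int(w^z-w)\,\partial_0\rho(z)\,dz,\qquad hD_iw_h=-\int w^z\,\partial_i\rho(z)\,dz\quad(i\ge1).
\tag{15}
$$

These identities pass from smooth to continuous $w$ by uniform approximation. They show that $\partial_0w_h$ and $D_1w_h,\dots,D_nw_h$ are continuous. They also show that the right side of (14) tends to $0$ uniformly on $U$ as $h\to0$.

*Step 2: convolve at a smaller scale.* Dilations do not smooth across the hyperplanes $x_i=0$. We therefore put $\phi=w_h*\rho_\kappa$, where $\rho_\kappa(z)=\kappa^{-n-1}\rho(z/\kappa)$.

Fix $i\ge0$. The kernels $\rho'=\partial_i(z_i\rho)$ and $\rho''=\partial_i(z_i\rho')$ have integral zero; we rescale them in the same way as $\rho$. Writing $x_i=(x_i-z_i)+z_i$ in the convolution gives the first identity below, and repeating the operation gives the second:

$$
\begin{aligned}
D_i\phi-(D_iw_h)*\rho_\kappa&=w_h*\rho'_\kappa,\\
D_i^2\phi-(D_i^2w_h)*\rho_\kappa&=2(D_iw_h)*\rho'_\kappa+w_h*\rho''_\kappa.
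\end{aligned}
\tag{16}
$$

The second identity is needed only for $i\ge1$. Each term on the right is then a continuous function convolved with a rescaled kernel of integral zero. Hence, for fixed $h$, $A\phi-(Aw_h)*\rho_\kappa\to0$ uniformly on $K$ as $\kappa\to0$.

The operators $L_i$, $M_i$ and $\partial_0$ commute with convolution. So (9) and (14) give, on $K$,

$$
F[\phi]\le C\sup_U|h\,\partial_0w_h|+|A\phi-(Aw_h)*\rho_\kappa|.
$$

Choose first $h$ and then $\kappa$ small. □

### 3.2. Bounds and regularity for the value function.

**PROPOSITION 3.6.** *Every nonnegative supersolution $w$ satisfies $V\le w$ on $\mathcal S$. In particular,*

$$
0\le V_0\le V\le a\,\mathcal W^\gamma.
\tag{17}
$$

*Proof.* Let $x\in\mathcal S$, $\mathcal P\in\mathcal U(x)$ and $\varepsilon>0$. Run $\mathcal P$ from $x^\varepsilon=x+\varepsilon e_0$. By (5), the resulting process satisfies $\mathcal W(s(t))\ge\varepsilon e^{rt}$. For $T>\ell(x^\varepsilon)$, set

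$$
K=\{\mathcal W\ge\varepsilon e^{-|r|T},\ \ell\le T\},\qquad\theta=T\wedge\inf\{t\ge0:\ell(s(t))\ge T\}.
$$

The set $K$ is a compact convex subset of $\mathring{\mathcal S}$. Since trades decrease $\ell$, the process stays in $K$ up to and including time $\theta$.

Take $\varphi$ from Proposition 3.5 and apply Itô's formula to $e^{-\delta t}\varphi(s(t))$. Because $L_i\varphi,M_i\varphi<0$ on $K$, continuous trading makes a nonpositive contribution. So does each jump: it runs along a segment of $K$ whose direction is a nonnegative combination of the $l_i$ and $m_i$. Finally, $A\varphi-c\,\partial_0\varphi\le-u(c)$ on $K$. Thus

$$
e^{-\delta\theta}\varphi(s(\theta))+\int_0^\theta e^{-\delta t}u(c(t))\,dt\le\varphi(x^\varepsilon)+\sum_{i=1}^n\int_0^\theta e^{-\delta t}\sigma_i\,(D_i\varphi)(s(t))\,dW_i(t).
$$

The stochastic integrands are bounded, and $\varphi\ge-\eta$ on $K$. Taking expectations, we obtain

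$$
E\int_0^\theta e^{-\delta t}u(c(t))\,dt\le(w+\varepsilon\psi)(x^\varepsilon)+2\eta.
$$

Let $\eta\to0$, then $T\to\infty$, then $\varepsilon\to0$. The paths of $s$ are locally bounded, so $\theta\uparrow\infty$ with $T$, and we conclude that $V(x)\le w(x)$.

For (17), apply this to the functions of Lemma 3.3(a) and minimize over $q\in Q$. □

**PROPOSITION 3.7.** *The function $V_0$ has the properties listed in Theorem* 3.1(i).

*Proof.* Monotonicity follows from Remark 2.1. By (5) and the convexity of $\mathcal S$, a convex combination of admissible Brownian policies is admissible for the same combination of initial positions. As $u$ is concave, so is $V_0$.

Let $x,y\in\mathcal S$, $h=|x-y|$ and $\mathbf 1=(1,\dots,1)$, so that $y\le x+h\mathbf 1$. Choose $t\ge0$ with $\bar x=x-t\mathbf 1\in\partial\mathcal S$, and $q\in Q$ with $q\cdot\bar x=0$. The increments of a concave function are nonincreasing along a line. With (17), this gives

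$$
V_0(y)-V_0(x)\le V_0(x+h\mathbf 1)-V_0(x)\le V_0(\bar x+h\mathbf 1)-V_0(\bar x)\le a\,(q\cdot\mathbf 1)^\gamma h^\gamma.
$$

Since $Q$ is bounded and $x,y$ can be exchanged, the Hölder estimate follows. □

### 3.3. Existence and uniqueness.

**PROPOSITION 3.8.** *$V_0$ is a supersolution. Consequently $V=V_0$, and $V$ is the least nonnegative supersolution.*

*Proof.* The second assertion follows from the first and from Proposition 3.6.

Let $\varphi$ touch $V_0$ from below at $\bar x\in\mathring{\mathcal S}$. We may assume that $\varphi\in C_c^2(\mathbb R^{n+1})$ and that $\varphi\le V_0$ on an open ball $O$ centered at $\bar x$, with $\overline O\subset\mathring{\mathcal S}$.

A purchase at time $0$ can be added to any policy. So for small $h>0$,

$$
\varphi(\bar x)=V_0(\bar x)\ge V_0(\bar x+hl_i)\ge\varphi(\bar x+hl_i),
$$

and $L_i\varphi(\bar x)\le0$. A sale gives $M_i\varphi(\bar x)\le0$ in the same way.

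Now fix $c\ge0$ and $t,\eta>0$. Let $X$ solve (1) from $\bar x$ with constant consumption $c$ and no trades, and let $\theta$ be its exit time from $O$. As $V_0$ is uniformly continuous, a fine grid provides finitely many points $y^j\in\mathcal S$ such that each $y\in O$ satisfies

$$
y\ge y^j\quad\text{and}\quad V_0(y)\le V_0(y^j)+\eta
$$

for some $j$. Let $j(y)$ be the least such index. For each $j$, choose a Brownian policy $\Phi^j(W)\in\mathcal U(y^j)$ with expected utility at least $V_0(y^j)-\eta$.

Consider the policy which follows $X$ until time $t\wedge\theta$ and continues as follows. If $\theta\le t$, it liquidates. If $\theta>t$, it applies $\Phi^{j(X(t))}$ to the Wiener process $W(t+\cdot)-W(t)$, which is independent of $W|_{[0,t]}$. This policy is Brownian, and it is admissible by Remarks 2.1 and 2.2. Therefore

$$
V_0(\bar x)\ge E\Big[1_{\{\theta>t\}}\Big(\int_0^te^{-\delta t'}u(c)\,dt'+e^{-\delta t}V_0(X(t))\Big)\Big]-2\eta.
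\tag{18}
$$

Let $\eta\to0$, and replace $V_0$ by $\varphi$ on both sides.

For small $t$, (5) shows that the event $\{\theta\le t\}$ forces $\sup_{[0,t]}|W|$ to exceed a fixed positive number. By Doob's $L^4$ inequality, its probability is $O(t^2)$. We may thus drop the indicator at a cost $O(t^2)$, and Itô's formula yields

$$
E\int_0^te^{-\delta t'}\big(A\varphi-c\,\partial_0\varphi+u(c)\big)(X(t'))\,dt'\le O(t^2).
$$

Divide by $t$ and let $t\to0$. As $c$ is arbitrary, $F[\varphi](\bar x)\le0$. □

**PROPOSITION 3.9.** *$V$ is a subsolution.*

*Proof.* First, $V>0$ in $\mathring{\mathcal S}$. Otherwise the zero function would touch the supersolution $V$ from below, whereas $F[0]=+\infty$.

Suppose that $\varphi$ touches $V$ from above at $\bar x\in\mathring{\mathcal S}$ and that $F[\varphi](\bar x)<0$. In particular $\partial_0\varphi(\bar x)>0$, so $u^*$ is continuous near this value. For small $h>0$, the function

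$$
\varphi_h(x)=\varphi(x)+|x-\bar x|^4-h^4/2
$$

satisfies $\varphi_h>0$ and $F[\varphi_h]<0$ on the ball $|x-\bar x|\le h$, and $\varphi_h>V$ near its boundary.

Define $w=\min(V,\varphi_h)$ on this ball and $w=V$ elsewhere. Then $w$ is continuous and nonnegative. A function touching $w$ from below also touches $V$ or $\varphi_h$ from below at the same point, so $w$ is a supersolution. But $w(\bar x)<V(\bar x)$, which contradicts Proposition 3.6. □

**PROPOSITION 3.10.** *Let $v\in C(\mathcal S)$ be a subsolution and $w\in C(\mathcal S)$ a supersolution, both satisfying* (8). *If $v\le w$ on $\partial\mathcal S$, then $v\le w$ on $\mathcal S$.*

*Proof.* Otherwise, for some $\varepsilon>0$, the function $d=v-w-\varepsilon\psi$ takes a positive value. We have $d\le0$ on $\partial\mathcal S$, and $d\to-\infty$ at infinity because $p>\gamma$. So $d$ has a maximum $4\eta>0$, and $K=\{d\ge2\eta\}$ is a compact subset of $\mathring{\mathcal S}$.

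Take $\varphi$ from Proposition 3.5, so that $|v-\varphi-d|<\eta$ on $K$. Let $k$ be the maximum of $v-\varphi$ over $K$, attained at $\bar x$. Then $k>3\eta$, hence $d(\bar x)>2\eta$, and $\bar x$ is interior to $K$. Thus $\varphi+k$ touches $v$ from above at $\bar x$. Since $\delta k>0$,

$$
0\le F[\varphi+k](\bar x)\le F[\varphi](\bar x)<0,
$$

a contradiction. □

*Proof of Theorem 3.1.* Propositions 3.7 and 3.8 give (i). By (17), $V$ satisfies (7) and (8). It is a viscosity solution by Propositions 3.8 and 3.9, and it is the only one in the class (8) by Proposition 3.10.

It remains to identify $\widetilde V$. Any policy becomes admissible if we follow it before $\tau$ and liquidate the position $s(\tau^-)\in\mathcal S$ at time $\tau$. Hence $0\le\widetilde V\le V$, with equality on $\partial\mathcal S$. Now let $x\in\mathring{\mathcal S}$ and $0<\varepsilon<\mathcal W(x)$. By (5), a policy in $\mathcal U(x-\varepsilon e_0)$ has $\tau=\infty$ when it is run from $x$. So $V(x-\varepsilon e_0)\le\widetilde V(x)$, and we let $\varepsilon\to0$. □

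*Remark 3.11.* The identity $V=V_0$ shows that the value does not depend on the filtration. The usual conditions are therefore no restriction. For any filtration with respect to which $W$ is a Wiener process, the value lies between $V_0$ and the value for the usual augmentation, and these two coincide.

## REFERENCES

[1] M. Akian, J. L. Menaldi and A. Sulem, *On an investment-consumption model with transaction costs*, SIAM J. Control Optim., 34 (1996), pp. 329–364.

[2] P. Bank and F. de Feo, *Duality methods in stochastic optimal control*, arXiv:2602.17823, 2026.

[3] G. Barles and E. R. Jakobsen, *On the convergence rate of approximation schemes for Hamilton-Jacobi-Bellman equations*, M2AN Math. Model. Numer. Anal., 36 (2002), pp. 33–54.

[4] E. Bayraktar and M. Sîrbu, *Stochastic Perron's method for Hamilton-Jacobi-Bellman equations*, SIAM J. Control Optim., 51 (2013), pp. 4274–4294.

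[5] E. Bayraktar and Y. Zhang, *Stochastic Perron's method for the probability of lifetime ruin problem under transaction costs*, SIAM J. Control Optim., 53 (2015), pp. 91–113.

[6] C. Belak, S. Christensen and F. T. Seifried, *A general verification result for stochastic impulse control problems*, SIAM J. Control Optim., 55 (2017), pp. 627–649.

[7] M. G. Crandall, H. Ishii and P. L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc., 27 (1992), pp. 1–67.

[8] M. H. A. Davis and A. R. Norman, *Portfolio selection with transaction costs*, Math. Oper. Res., 15 (1990), pp. 676–713.

[9] D. De Vallière, Y. Kabanov and E. Lépinette, *Consumption-investment problem with transaction costs for Lévy-driven price processes*, Finance Stoch., 20 (2016), pp. 705–740.

[10] W. H. Fleming and H. M. Soner, *Controlled Markov Processes and Viscosity Solutions*, Springer, New York, 1993.

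[11] W. H. Fleming and D. Vermes, *Convex duality approach to the optimal control of diffusions*, SIAM J. Control Optim., 27 (1989), pp. 1136–1155.

[12] K. O. Friedrichs, *The identity of weak and strong extensions of differential operators*, Trans. Amer. Math. Soc., 55 (1944), pp. 132–151.

[13] H. Ishii, *Perron's method for Hamilton-Jacobi equations*, Duke Math. J., 55 (1987), pp. 369–384.

[14] H. Ishii, *On the equivalence of two notions of weak solutions, viscosity solutions and distribution solutions*, Funkcial. Ekvac., 38 (1995), pp. 101–120.

[15] J. Jeon, T. Kim and J. Oh, *Optimal consumption and trading with CRRA utility and proportional costs on two stocks*, arXiv:2612.21309, 2026.

[16] Y. Kabanov and C. Klüppelberg, *A geometric approach to portfolio optimization in models with transaction costs*, Finance Stoch., 8 (2004), pp. 207–227.

[17] N. V. Krylov, *On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients*, Probab. Theory Related Fields, 117 (2000), pp. 1–16.

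[18] P. L. Lions, *Optimal control of diffusion processes and Hamilton-Jacobi-Bellman equations, Part 2: Viscosity solutions and uniqueness*, Comm. Partial Differential Equations, 8 (1983), pp. 1229–1276.

[19] M. J. P. Magill and G. M. Constantinides, *Portfolio selection with transactions costs*, J. Econ. Theory, 13 (1976), pp. 245–263.

[20] S. E. Shreve and H. M. Soner, *Optimal investment and consumption with transaction costs*, Ann. Appl. Probab., 4 (1994), pp. 609–692.

[21] A. Święch, *Another approach to the existence of value functions of stochastic differential games*, J. Math. Anal. Appl., 204 (1996), pp. 884–897.
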